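# LIMIT LAWS FOR DISTANCE COVARIANCE IN METRIC SPACES WHEN FIRST MOMENTS ARE INFINITE

Claude

*Autonomous unpublished manuscript*

We study the sample distance covariance of independent variables in separable metric spaces, normalized by the mean sample distances. When both first moments are infinite, we give a necessary and sufficient condition for convergence in distribution and show that the possible limits are exactly the constants in $[0,1]$. We also characterize the laws of infinite first moment for which convergence holds against every second marginal of finite first moment, and we identify those limits.

*MSC 2020 subject classifications:* Primary 60F05, 62H20; secondary 60G70, 62G20, 51K99.

*Keywords and phrases:* Distance covariance, independence, relative stability, regular variation, Gromov product.

Let $\mathscr X$ and $\mathscr Y$ be separable metric spaces. For a probability measure $\mu$ with finite first moment, put $a_\mu(x):=\int d(x,x')\,d\mu(x')$, $D(\mu):=\int a_\mu\,d\mu$, and
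$$d_\mu(x,x'):=d(x,x')-a_\mu(x)-a_\mu(x')+D(\mu).$$
If $\theta$ has two such marginals, $\mu$ and $\nu$, then $\operatorname{dcov}(\theta):=\int d_\mu(x,x')\,d_\nu(y,y')\,d\theta^2$.

From now on, $\mu$ and $\nu$ are nondegenerate probability measures, possibly without moments, and $(X_i,Y_i)$ are IID with law $\mu\times\nu$. Let $\theta_n$ be the empirical measure of the first $n$ pairs, with marginals $\mu_n,\nu_n$. Our subject is the test statistic
$$T_n:=\frac{n\operatorname{dcov}(\theta_n)}{D(\mu_n)D(\nu_n)}.$$
Ratios with denominator $0$ are taken to be $0$. When both first moments are finite, Theorem 2.7 and Corollary 2.8 of Lyons (2013), as corrected in Lyons (2018), give
$$T_n\Rightarrow 1+\frac{\sum_i\lambda_i(Z_i^2-1)}{D(\mu)D(\nu)},\tag{1}$$
where the $Z_i$ are IID standard normal and the $\lambda_i$ are the eigenvalues of the kernel $d_\mu d_\nu$ on $L^2(\mu\times\nu)$.

The Euclidean case of (1) is due to Székely, Rizzo and Bakirov (2007), and Jakobsen (2017) supplies details for metric spaces. Janson (2021) proved strong consistency under finite first moments and examined how to define $\operatorname{dcov}$ without them. Edelmann (2026) treats distances of negative type and justifies the use of empirical eigenvalues. Every version of (1) in these works assumes finite first moments, although $T_n$ is defined without them. We remove that assumption. The diagonal terms of the V-statistic, which contribute only the constant $1$ to (1), then play a leading role.

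**(i)** Our first result settles the case of two infinite first moments, with no hypothesis on the tails or on the spaces. Fix base points, both denoted $o$. Put $\xi:=d(o,X)$ and $\eta:=d(o,Y)$, where $(X,Y)\sim\mu\times\nu$, and
$$L_\mu(t):=\mathbf E[\xi\wedge t],\qquad L_\nu(t):=\mathbf E[\eta\wedge t].$$
By concavity, for large $n$ there are unique positive numbers $b_n,b_n'$ with $nL_\mu(b_n)=b_n$ and $nL_\nu(b_n')=b_n'$. They increase to $\infty$. Define
$$U_n:=\frac{\xi\wedge b_n}{b_n},\qquad V_n:=\frac{\eta\wedge b_n'}{b_n'},\qquad W_n:=nU_nV_n,\qquad c_n:=n\mathbf E[1\wedge W_n].$$
Thus $n\mathbf EU_n=n\mathbf EV_n=n\mathbf EW_n=1$ and $0\le c_n\le1$.

THEOREM 1. *Suppose that $\mu$ and $\nu$ both have infinite first moment. The following are equivalent:*

(a) *$T_n$ converges in distribution;*

(b) *there is a number $c$ such that $n\mathbf E[t\wedge W_n]\to c$ for every $t>0$;*

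(c) *$c_n$ converges, and either its limit is $0$ or both $L_\mu$ and $L_\nu$ are slowly varying.*

*When these hold, $T_n\to c$ in probability. Every $c\in[0,1]$ occurs, already for $\mathscr X=\mathscr Y=\mathbb R$.*

In particular, convergence and the limit depend only on the laws of $\xi$ and $\eta$. Two Cauchy samples give $T_n\to1/2$. Nonconstant limits do occur along subsequences; see (viii).

**(ii)** When only one first moment is infinite, the geometry matters. Call a measure $\mu$ with infinite first moment **regular of index** $\alpha\in[0,1]$ if

- $L_\mu$ is regularly varying of index $1-\alpha$; and
- in case $0<\alpha<1$, for every $m$ the conditional law of $\big(d(X_i,X_j)/t\big)_{0\le i,j\le m}$, given that $d(o,X_i)>t$ for $1\le i\le m$, converges as $t\to\infty$. Here $X_0:=o$.

For $\alpha<1$, the first condition says that $\mathbf P[\xi>t]$ is regularly varying of index $-\alpha$. Our reference for regular variation is Bingham, Goldie and Teugels (1987). For $\nu$ with finite first moment, put $k_\nu:=-d_\nu/D(\nu)$.

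THEOREM 2. *Suppose that $\mu$ has infinite first moment. The following are equivalent:*

(a) *$T_n$ converges in distribution for every $\mathscr Y$ and every nondegenerate $\nu$ with finite first moment;*

(b) *$T_n$ converges in distribution for every nondegenerate, finitely supported $\nu$ on a Euclidean space of any dimension;*

(c) *$\mu$ is regular of some index $\alpha\in[0,1]$.*

*The limit in* (a) *is $1$ if $\alpha=1$, is $k_\nu(Y,Y)$ if $\alpha=0$, and is*
$$\sum_{i,j\ge1}\gamma_{ij}\,k_\nu(Y_i,Y_j)$$
*if $0<\alpha<1$. Here $\gamma$ is independent of the $Y_i$ and is the limit in law of the matrix $G$ of* (2) *below, with the sample listed by decreasing distance from $o$. The square partial sums of the series converge in $L^1$.*

The model for Theorem 2 is the theorem of Breiman (1965) on averages with self-normalized random weights, and one step of our proof is his. That argument accounts for the first condition in the definition of regularity. For the second, we must recover the distances among the extreme observations from the limit laws.

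We prove Theorem 1 in (iv)–(viii) and Theorem 2 in (ix)–(x).

**(iii)** We begin with estimates that serve both theorems. Write $\xi_i:=d(o,X_i)$, $S_n:=\sum_{i\le n}\xi_i$, and $p_i:=\xi_i/S_n$. Form the matrix of normalized Gromov products
$$G_{ij}:=\frac{\xi_i+\xi_j-d(X_i,X_j)}{2S_n}\qquad(i,j\le n).\tag{2}$$
Then $G_{ii}=p_i$ and, by the triangle inequality, $0\le G_{ij}\le p_i\wedge p_j\le\sqrt{p_ip_j}$. The corresponding objects for the second sample are $\eta_i$, $S_n'$, $q_i$, and $G'$. The probability that one of $S_n,S_n',D(\mu_n),D(\nu_n)$ vanishes tends to $0$; identities below are understood off that event.

Let $|A|_2$ be the Hilbert–Schmidt norm of a matrix $A$, and put
$$\|A\|:=\sum_i|A_{ii}|+|A|_2.$$
We have $|G|_2\le1$ and $\|G\|\le2$. Let $G^I$ agree with $G$ on $I\times I$ and vanish elsewhere. With $\tau:=\sum_{i\notin I}p_i$,
$$\|G-G^I\|\le\tau+\sqrt{2\tau}\le3\sqrt\tau.\tag{3}$$

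Let $e:=n^{-1/2}(1,\dots,1)^{\mathsf T}$ and $H:=\mathrm{Id}-ee^{\mathsf T}$. The matrix $\big(d_{\mu_n}(X_i,X_j)\big)$ equals $-2S_nHGH$ and has trace $-nD(\mu_n)$. Therefore,
$$T_n=\frac{n\operatorname{tr}(HGHG')}{\operatorname{tr}(HGH)\operatorname{tr}(HG'H)}.\tag{4}$$
Since $\|uv^{\mathsf T}\|\le2|u||v|$, expanding $HAH$ gives, for symmetric $A$,
$$\|HAH-A\|\le6|Ae|\le6\|A\|.\tag{5}$$

LEMMA 3. *If $\mathbf E\xi=\infty$, then $np_1\to0$ a.s., $\mathbf E\|HGH-G\|\to0$, and $\mathbf E\sum_ip_i\mathbf 1_{\{np_i\le K\}}\to0$ for each $K$.*

PROOF. The first claim holds because $S_n/n\to\infty$ a.s. The third expectation equals $\mathbf E[np_1;\,np_1\le K]$, which tends to $0$ by bounded convergence. Finally, $G_{ij}\le\sqrt{p_ip_j}$ gives $|Ge|\le n^{-1}\sum_j\sqrt{np_j}$. Thus $\mathbf E|Ge|\le\mathbf E\sqrt{np_1}$, which tends to $0$ since $\sqrt{np_1}$ is bounded in $L^2$. Now use (5). $\square$

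The next calculation is the classical one for permutation moments; see Mantel (1967). The letter $C$ denotes absolute constants.

LEMMA 4. *Let $n\ge4$, let $\pi$ be a uniform random permutation, and put $B^\pi_{ij}:=B_{\pi(i)\pi(j)}$. If $A,B$ are symmetric with zero row sums and $O:=n\sum_{i\ne j}A_{ij}B^\pi_{ij}$, then*
$$\mathbf EO=\frac{\operatorname{tr}A\operatorname{tr}B}{n-1},\qquad \mathbf EO^2\le C|A|_2^2|B|_2^2.$$
*For all symmetric $A,B$, we have $\mathbf E|n\operatorname{tr}(HAHB^\pi)|\le C\|A\|\,\|B\|$.*

PROOF. The mean follows from $\sum_{i\ne j}A_{ij}=-\operatorname{tr}A$. Let $s_2(A),s_3(A),s_4(A)$ be the sums over distinct indices of $A_{ij}^2$, $A_{ij}A_{ik}$, and $A_{ij}A_{kl}$. With $(n)_r$ the falling factorial,
$$\frac{\mathbf EO^2}{n^2}=\frac{2s_2(A)s_2(B)}{(n)_2}+\frac{4s_3(A)s_3(B)}{(n)_3}+\frac{s_4(A)s_4(B)}{(n)_4}.$$
The zero row sums give $s_3=\sum_iA_{ii}^2-s_2$ and $s_4=(\operatorname{tr}A)^2-2s_2-4s_3$. Hence $|s_2|,|s_3|\le|A|_2^2$ and $|s_4|\le(n+6)|A|_2^2$, which proves the bound on $\mathbf EO^2$.

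For arbitrary matrices,
$$\mathbf E\Big|n\sum_iA_{ii}B^\pi_{ii}\Big|\le\sum_i|A_{ii}|\sum_j|B_{jj}|.\tag{6}$$
The last assertion follows by applying both bounds to $HAH$ and $HBH$ and using (5). $\square$

Lemma 4 applies to our samples because permuting the $Y_i$ by an independent $\pi$ preserves the joint law.

We shall use the theorem on relative stability (Bingham, Goldie and Teugels, 1987, Theorem 8.8.1): there are constants $s_n$ with $S_n/s_n\to1$ in probability iff $L_\mu$ is slowly varying, iff $t\,\mathbf P[\xi>t]=o\big(L_\mu(t)\big)$. We write $U_{n,i}$ and $W_{n,i}$ for the copies of $U_n$ and $W_n$ computed from $(X_i,Y_i)$.

LEMMA 5. *Suppose that $\mathbf E\xi=\infty$ and $L_\mu$ is slowly varying. Then*
$$\rho_n:=\sup_{s>0}ns\,\mathbf P[U_n>s]\to0.$$
*Moreover, $n\mathbf P[\xi>b_n]\to0$, $S_n/b_n\to1$ in probability, and $\mathbf E|G|_2^2\to0$.*

PROOF. We have $\rho_n=\sup_{t<b_n}t\,\mathbf P[\xi>t]/L_\mu(b_n)$. This tends to $0$ because $t\,\mathbf P[\xi>t]=o(L_\mu(t))$ and $L_\mu\uparrow\infty$. Letting $s\uparrow1$ gives $n\mathbf P[\xi>b_n]\le\rho_n$. Also,
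$$n\mathbf EU_n^2=\int_0^12ns\,\mathbf P[U_n>s]\,ds\le2\rho_n,$$
so $S_n/b_n\to1$ by Chebyshev's inequality. Likewise,
$$n^2\mathbf E(U_{n,1}\wedge U_{n,2})^2=\int_0^12n^2s\,\mathbf P[U_n>s]^2\,ds\le2\rho_n\,n\mathbf EU_n=2\rho_n.$$
Thus $\sum_{i,j}(p_i\wedge p_j)^2\to0$ in probability. This sum lies between $|G|_2^2$ and $1$. $\square$

**(iv)** From here through (viii), both first moments are infinite. Put
$$\Delta_n:=n\sum_ip_iq_i,\qquad O_n:=n\sum_{i\ne j}(HGH)_{ij}(HG'H)_{ij}.$$
By Lemmas 3 and 4, the numerator of (4) is bounded in $L^1$ and the denominator tends to $1$ in probability. Using (6) and Lemma 3 to replace the diagonal entries by $p_i$ and $q_i$, we obtain
$$T_n=n\operatorname{tr}(HGHG')+o_{\mathbf P}(1)=\Delta_n+O_n+o_{\mathbf P}(1).\tag{7}$$
Lemma 4 also gives
$$\mathbf EO_n\to0,\qquad \mathbf EO_n^2\le C\,\mathbf E|G|_2^2\le C.\tag{8}$$

Although $\mathbf E\Delta_n\to1$, part of this mean may be lost in the limit. To measure what remains, define
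$$M_n(K):=\sum_{i,j}p_iq_j\mathbf 1_{\{np_iq_j\le K\}},\qquad \Delta_n(K):=\sum_inp_iq_i\mathbf 1_{\{np_iq_i\le K\}}.$$
Averaging over permutations and using Markov's inequality, we get
$$\mathbf E\Delta_n(K)=\mathbf EM_n(K),\qquad \mathbf E\Delta_n(K)^2\le K+2,\qquad \mathbf P[\Delta_n\ne\Delta_n(K)]\le1/K.\tag{9}$$
In the second moment, the squares contribute at most $K$ and the cross terms at most $n/(n-1)$.

LEMMA 6. *If $T_n\Rightarrow T$, then $T$ is integrable, $\limsup_n\mathbf EM_n(K)\le\mathbf ET$ for every $K$, and $\lim_{K\to\infty}\liminf_n\mathbf EM_n(K)=\mathbf ET$. In particular, $\mathbf ET\ge0$.*

PROOF. The variables $\Delta_n+O_n$ are bounded in $L^1$ and tend in law to $T$, so $T$ is integrable. Their negative parts are uniformly integrable by (8). Hence for each $R>0$,
$$\mathbf E[(\Delta_n+O_n)\wedge R]\to\mathbf E[T\wedge R].$$
For fixed $K$, the variables $\widetilde T_n:=\Delta_n(K)+O_n$ are bounded in $L^2$ and have mean $\mathbf EM_n(K)+o(1)$. The upper bound follows from
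$$\widetilde T_n\le(\Delta_n+O_n)\wedge R+\widetilde T_n^2/R$$
on letting $n\to\infty$ and then $R\to\infty$. In the other direction,
$$(\Delta_n+O_n)\wedge R\le\widetilde T_n+(R+|O_n|)\mathbf 1_{\{\Delta_n\ne\Delta_n(K)\}}.$$
Thus $\mathbf E[T\wedge R]\le\liminf_n\mathbf EM_n(K)+R/K+C/\sqrt K$. Let $K\to\infty$ and then $R\to\infty$. $\square$

**(v)** We next treat the case in which all of the mean is lost. Note that $n\mathbf P[\xi>b_n]\le n\mathbf EU_n=1$ and that $nV_n\le\eta/L_\nu(b_n')\to0$. Hence
$$n\mathbf E[1\wedge W_n;\ \xi>b_n]\le\mathbf E[1\wedge nV_n]\to0,\tag{10}$$
and similarly with the two spaces exchanged. We shall also use the following fact, which is immediate from Laplace transforms: a sum of $n$ IID copies of $\zeta_n\ge0$ tends to $0$ in probability iff $n\mathbf E[1\wedge\zeta_n]\to0$.

PROPOSITION 7. *The following are equivalent, and they imply that $T_n\to0$ in probability:*

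(a) *$\mathbf EM_n(K)\to0$ for every $K$;*

(b) *$\Delta_n\to0$ in probability;*

(c) *$c_n\to0$.*

PROOF. The equivalence of (a) and (b) follows from (9) and $0\le\Delta_n(K)\le\Delta_n$.

Assume (b). Condition on the event that $\xi_i\le b_n$ and $\eta_i\le b_n'$ for all $i\le n$, which has probability at least $(1-1/n)^{2n}\ge1/16$. Conditionally, the pairs remain IID, $\Delta_n$ still tends to $0$, and $S_n/b_n$ and $S_n'/b_n'$ have means at most $1$. Therefore,
$$\sum_{i\le n}W_{n,i}=\Delta_n\,\frac{S_nS_n'}{b_nb_n'}\to0$$
in conditional probability. It follows that $n\mathbf E[1\wedge W_n;\ \xi\le b_n,\ \eta\le b_n']\to0$. Together with (10), this is (c).

Assume (c). Fix an integer $k\ge2$, take a sample of large size $N$, and put $n:=\lfloor N/k\rfloor$. The sum $\sum_{i\le N}U_{n,i}$ has mean $N/n\in[k,2k]$ and variance at most its mean. Thus $\mathbf P[S_N<b_n]\le4/k$, and likewise $\mathbf P[S_N'<b_n']\le4/k$. Off these two events,
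$$\Delta_N\le2k\sum_{i\le N}W_{n,i}+\sum_{i\le N}Nq_i\mathbf 1_{\{\xi_i>b_n\}}+\sum_{i\le N}Np_i\mathbf 1_{\{\eta_i>b_n'\}}.$$
The first sum tends to $0$ in probability by (c). The second sum, truncated at $1$, has mean at most $2k\,\mathbf E[1\wedge Nq_1]$, which tends to $0$ by Lemma 3. The third is similar. Since $k$ is arbitrary, (b) follows.

Finally, assume (a). Fix $K$ and $\epsilon\in(0,1)$. With probability tending to $1$, we have $M_n(K)\le\epsilon^2$. Condition on such samples and permute the second one by $\pi$. Let $u>0$ be the least number with $\sum_ip_i\mathbf 1_{\{p_i\le u\}}\ge\epsilon$, and put
$$I:=\{i;\ p_i\ge u\},\qquad J:=\{j;\ nuq_j>K\}.$$
Then $\sum_{i\notin I}p_i<\epsilon$ and $\epsilon\sum_{j\notin J}q_j\le M_n(K)\le\epsilon^2$. By (3) and Lemma 4, replacing $G$ and $G'$ by $A:=G^I$ and $B:=(G')^J$ changes $n\operatorname{tr}\big(HGH(G')^\pi\big)$ by at most $C\sqrt\epsilon$ in $L^1$.

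Since $|I|\le1/u$ and $|J|\le nu/K$, the sets $\pi(I)$ and $J$ are disjoint with probability at least $1-1/K$. When they are, $AB^\pi=0$, whence
$$0\le n\operatorname{tr}(HAHB^\pi)=n(e^{\mathsf T}Ae)(e^{\mathsf T}Be)\le|I||J|/n\le1/K.$$
As $\epsilon$ and $K$ are arbitrary, (7) shows that $T_n\to0$. $\square$

**(vi)** The following is the main step. We compare a sample with its two halves and show that doubling the sample size loses a fixed fraction of the remaining mean unless $S_n$ is relatively stable.

PROPOSITION 8. *If $T_n\Rightarrow T$ and $\mathbf ET>0$, then $L_\mu$ and $L_\nu$ are slowly varying.*

PROOF. Fix $K$ and $\delta>0$. Let $p_i,q_j$ be the weights of the sample of size $2n$, and let $I_1,I_2$ be the two halves of $\{1,\dots,2n\}$. For $r,s\in\{1,2\}$, put
$$u_r:=\sum_{i\in I_r}p_i,\qquad v_s:=\sum_{j\in I_s}q_j,\qquad w_{ij}:=p_iq_j\mathbf 1_{\{2np_iq_j\le K\}},\qquad w^{rs}:=\sum_{I_r\times I_s}w_{ij}.$$
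We claim that
$$\mathbf E\big|4w^{rs}-M_{2n}(K)\big|\to0.\tag{11}$$
Let $\omega_n$ be the largest row or column sum of $(w_{ij})$. Distinguishing $p_i\le\epsilon$ from $p_i>\epsilon$, we see that each row sum is at most $\epsilon+\sum_jq_j\mathbf 1_{\{2nq_j\le K/\epsilon\}}$. A similar bound holds for columns, so $\mathbf E\omega_n\to0$ by Lemma 3.

Because the two samples are separately exchangeable, in (11) we may replace $I_r$ and $I_s$ by independent uniform $n$-element subsets $I$ and $J$. If $z_i\in[0,\omega_n]$ and $\sum_iz_i\le1$, then $\sum_{i\in I}z_i$ has mean $\frac12\sum_iz_i$ and variance at most $\omega_n/4$, the indicators being negatively correlated. Apply this first to $z_i:=\sum_{j\in J}w_{ij}$, given $J$, and then to $J$ and the column sums. This proves (11).

Let $M^{rs}$ be the quantity $M_n(K/\delta)$ computed from $(X_i)_{i\in I_r}$ and $(Y_j)_{j\in I_s}$. The weights of those samples are $p_i/u_r$ and $q_j/v_s$. If $u_rv_s\ge\delta$, it follows that $w^{rs}\le u_rv_sM^{rs}$. Otherwise, $w^{rs}\le u_rv_s<\delta$. In either case,
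$$4w^{rs}\le4u_rv_sM^{rs}+4\delta.$$
Average these four inequalities with the weights $(1-u_r)(1-v_s)$, which sum to $1$. Since $4v_1v_2\le1$, (11) and symmetry yield
$$\mathbf EM_{2n}(K)\le\mathbf E\big[4u_1u_2M^{11}\big]+4\delta+o(1).$$
Now put
$$\psi_n:=\sup_{s>0}\mathbf E\frac{4sS_n}{(s+S_n)^2}=1-\inf_{s>0}\mathbf E\Big(\frac{S_n-s}{S_n+s}\Big)^2.$$
The variable $M^{11}$ is determined by the first $n$ pairs. Given those pairs, $4u_1u_2$ has mean at most $\psi_n$. Hence
$$\mathbf EM_{2n}(K)\le\psi_n\,\mathbf EM_n(K/\delta)+4\delta+o(1).$$
Take the lower limit in $n$, then let $\delta\to0$ and $K\to\infty$. Lemma 6 gives $\mathbf ET\le(\liminf_n\psi_n)\,\mathbf ET$, so $\psi_n\to1$. This means that $S_n/s_n\to1$ in probability for suitable constants $s_n$. Therefore $L_\mu$ is slowly varying, and by symmetry so is $L_\nu$. $\square$

**(vii)** We can now prove the equivalences in Theorem 1.

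PROOF OF THEOREM 1. First suppose that $L_\mu$ and $L_\nu$ are slowly varying. Conditioning on $V_n$ and using Lemma 5, we get, for every $\epsilon>0$,
$$n\mathbf P[W_n>\epsilon]\le\rho_n\,\mathbf E[nV_n]/\epsilon=\rho_n/\epsilon\to0.\tag{12}$$
Thus, with probability tending to $1$,
$$\Delta_n=\frac{b_nb_n'}{S_nS_n'}\sum_{i\le n}(1\wedge W_{n,i}).$$
The prefactor tends to $1$ in probability. The sum has mean $c_n$ and variance at most $\epsilon+\rho_n/\epsilon$ for every $\epsilon$. Also, $O_n\to0$ by (8) and Lemma 5. Therefore, in this case,
$$T_n-c_n\to0\quad\text{in probability}.\tag{13}$$

Proposition 7 and (13) show that (c) implies $T_n\to\lim_nc_n$ in probability, and hence (a). Conversely, suppose that $T_n\Rightarrow T$. If $\mathbf ET=0$, then $c_n\to0$ by Lemma 6 and Proposition 7. If $\mathbf ET>0$, then Proposition 8 gives slow variation, and (13) forces $c_n$ to converge. Thus (a) implies (c).

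That (c) implies (b) follows from $t\wedge W_n\le(1\vee t)(1\wedge W_n)$ if $c_n\to0$, and from (12) otherwise.

Finally, assume (b). To obtain (c), we may suppose that $c>0$. Put
$$r_n:=\frac{2b_nb_n'}{b_{2n}b_{2n}'}=\frac12\cdot\frac{L_\mu(b_n)}{L_\mu(b_{2n})}\cdot\frac{L_\nu(b_n')}{L_\nu(b_{2n}')}\le\frac12.$$
When $\xi\le b_n$ and $\eta\le b_n'$, we have $W_{2n}=r_nW_n$. The complementary event contributes at most $2\mathbf E[1\wedge2nV_{2n}]+2\mathbf E[1\wedge2nU_{2n}]=o(1)$ to $c_{2n}$. If $r_n\le r<1/2$ along a subsequence, then along it
$$c_{2n}\le2r\,n\mathbf E[r^{-1}\wedge W_n]+o(1)\to2rc<c,$$
a contradiction. Hence $r_n\to1/2$, and so $L_\mu(b_{2n})/L_\mu(b_n)\to1$. For $t\in[b_n,b_{2n}]$, we have $2t\le b_{4n}$, whence
$$1\le\frac{L_\mu(2t)}{L_\mu(t)}\le\frac{L_\mu(b_{4n})}{L_\mu(b_n)}\to1.$$
Being monotone, $L_\mu$ is slowly varying. The same holds for $L_\nu$. The range of $c$ is found in (viii). $\square$

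**(viii)** Here are three examples for Theorem 1.

First, if $L_\mu$ is regularly varying of positive index, then $T_n\to0$ for every $\nu$ with infinite first moment. Indeed, splitting according to whether $U_n\le\epsilon$ gives
$$c_n\le\frac{L_\mu(\epsilon b_n)}{L_\mu(b_n)}+\frac{\mathbf E[1\wedge nV_n]}{\epsilon}.$$
Let $n\to\infty$ and then $\epsilon\to0$.

Second, suppose that $\mathbf P[\xi>t]$ and $\mathbf P[\eta>t]$ are asymptotic to positive multiples of $(\log t)^{r-1}/t$ and $(\log t)^{s-1}/t$, where $r,s>0$. Then
$$T_n\to\frac{\Gamma(r+1)\Gamma(s+1)}{\Gamma(r+s+1)}\quad\text{in probability}.\tag{14}$$
To see this, let $\mathbf P^*$ have density $n^2U_nV_n$. Under $\mathbf P^*$, the variables $U_n,V_n$ remain independent, and $c_n=\mathbf E^*[1\wedge W_n^{-1}]$. Both $L_\mu(t)$ and $\mathbf E[\xi;\,\xi\le t]$ are asymptotic to the same multiple of $(\log t)^r$, and $\log b_n\sim\log n$. Hence for $0<x<1$,
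$$\mathbf P^*[nU_n\le n^x]=\frac{\mathbf E[\xi;\ \xi\le n^xL_\mu(b_n)]}{L_\mu(b_n)}\to x^r.$$
Similarly, $\mathbf P^*[nV_n\le n^x]\to x^s$. Since $W_n=(nU_n)(nV_n)/n$, we get
$$c_n\to\int_0^1rx^{r-1}(1-x)^s\,dx,$$
which proves (14). Cauchy laws have $r=s=1$ and give $1/2$. As $r=s$ ranges over $(0,\infty)$, the limit ranges over $(0,1)$. When $r=s=0$, the truncated means are asymptotic to multiples of $\log\log t$, both probabilities above tend to $1$, and $c=1$. With the first example, this yields all of $[0,1]$.

Third, subsequential limits need not be constant. Let $\mu=\nu$ put mass $u_k$ at $x_k>0$ for $k\ge1$, and the remaining mass at $0$. Let $\mu^k$ be obtained by moving the atoms after the $k$th to $0$. Start with $n_0:=1$, and at stage $k$ put $u_k:=2^{-k-1}/n_{k-1}$. Choose $x_k\ge1/u_k$ so large that the limit (1) for $\mu^k\times\mu^k$ is within Prokhorov distance $1/k$ of $\chi_1^2$. This is possible because, after rescaling, the finite distance matrix tends to that of a two-point law, for which the limit is $\chi_1^2$. Then choose $n_k>n_{k-1}$ so that the law of $T_{n_k}$ under $\mu^k\times\mu^k$ is within $2/k$ of $\chi_1^2$. The measure $\mu$ has infinite mean, and $n_k$ pairs include an atom after the $k$th with probability at most $2^{-k}$. Thus $T_{n_k}\Rightarrow\chi_1^2$.

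**(ix)** We turn to Theorem 2. Now $\mu$ has infinite first moment and $\nu$ has finite first moment. Let $f\in L^1(\nu)$, and let $h\in L^2(\nu\times\nu)$ be symmetric with $\int h(\cdot,y)\,d\nu(y)=0$. For a symmetric matrix $A$, define
$$Q_A(f,h):=\sum_iA_{ii}f(Y_i)+\sum_{i\ne j}A_{ij}h(Y_i,Y_j).$$
The variables $h(Y_i,Y_j)$ for $i<j$ are orthogonal, so for fixed $A$,
$$\mathbf E|Q_A(f,h)|\le\|f\|_1\sum_i|A_{ii}|+\sqrt2\,\|h\|_2|A|_2.\tag{15}$$
This applies to $f(y):=k_\nu(y,y)$, which has mean $1$, and $h:=k_\nu$, which is square integrable by Lemma 2.1 of Lyons (2013).

The matrices $\big(d(Y_i,Y_j)\big)$ and $\big(d_\nu(Y_i,Y_j)\big)$ agree after multiplication by $H$ on both sides. Hence
$$T_n=\frac{D(\nu)}{D(\nu_n)}\cdot\frac{\sum_{i,j}(HGH)_{ij}\,k_\nu(Y_i,Y_j)}{\operatorname{tr}(HGH)}.$$
We have $D(\nu_n)\to D(\nu)$ a.s. by the strong law for U-statistics. Lemma 3 and (15) therefore give
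$$T_n=\sum_{i,j}G_{ij}\,k_\nu(Y_i,Y_j)+o_{\mathbf P}(1).\tag{16}$$
Since the two samples are independent, we may list the $X_i$ by decreasing distance from $o$ without changing the law of any $Q_G(f,h)$. We do so from now on.

Suppose for the moment that $\mathbf P[\xi>t]$ is regularly varying of index $-\alpha$, with $0<\alpha<1$. Choose $t_n$ with $n\mathbf P[\xi>t_n]\to1$. Put $g^n:=S_nG/t_n$, extended by zeros to an infinite array; arrays carry the product topology. By LePage, Woodroofe and Zinn (1981),
$$\big(S_n/t_n,\ g^n_{11},\ g^n_{22},\dots\big)\Rightarrow\Big(\sum_i\Gamma_i^{-1/\alpha},\ \Gamma_1^{-1/\alpha},\ \Gamma_2^{-1/\alpha},\dots\Big),$$
where the $\Gamma_i$ are the arrival times of a unit Poisson process. Since $0\le g^n_{ij}\le g^n_{ii}$, the sequence $g^n$ is tight. Along any subsequence on which $g^n\Rightarrow g$, we have $G\Rightarrow\gamma:=g/\operatorname{tr}g$. Along the same subsequence,
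$$Q_G(f,h)\Rightarrow Q_\gamma(f,h).\tag{17}$$
Indeed, the sums over $i,j\le m$ converge in law. By (3) and (15), the $L^1$ norm of the remainder is at most a constant times $\mathbf E\big(1-\sum_{i\le m}p_i\big)^{1/2}$, which tends to $0$ as $n\to\infty$ and then $m\to\infty$. The same estimate shows that the series $Q_\gamma(f,h)$ converges in $L^1$.

LEMMA 9. *If $\mathbf P[\xi>t]$ is regularly varying of index $-\alpha$, with $0<\alpha<1$, then $\mu$ is regular iff $g^n$ converges in law.*

PROOF. Fix $u>0$ and $m\ge1$, and consider the event $\{g^n_{mm}>u\ge g^n_{m+1,m+1}\}$. Given this event, the $m$ farthest sample points, taken in uniform random order, are IID with law $\mu(\,\cdot\mid\xi>ut_n)$. Under every subsequential limit $g$, the corresponding event has positive probability and its boundary is null. Note also that the Gromov products of $m$ points and the distances among those points and $o$ are linear functions of each other.

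If $\mu$ is regular, these observations determine the law of the block of $g$ indexed by $\{i;\ g_{ii}>u\}$, taken in random order. The diagonal of $g$ is strictly decreasing, so sorting recovers the block itself. Letting $u\downarrow0$ shows that all subsequential limits have the same law.

Conversely, suppose that $g^n\Rightarrow g$. As $t\to\infty$, take $n:=\lfloor1/\mathbf P[\xi>t]\rfloor$ and $u:=t/t_n$. Regular variation gives $u\to1$. The observations above show that the conditional laws in the definition of regularity converge. $\square$

PROOF THAT (c) IMPLIES (a) IN THEOREM 2. If $0<\alpha<1$, combine (16), (17), and Lemma 9.

If $\alpha=0$, the tail of $\xi$ is slowly varying, so $\max_ip_i\to1$ in probability by Darling (1952); see also Section 8.15 of Bingham, Goldie and Teugels (1987). By (3) and (15), only the term $i=j=1$ of (16) survives.

If $\alpha=1$, then $\mathbf E|G|_2^2\to0$ by Lemma 5. The off-diagonal part of (16) tends to $0$ by (15). For bounded $f$, Chebyshev's inequality gives $\sum_ip_if(Y_i)\to\int f\,d\nu$ in probability, and (15) extends this to $f\in L^1(\nu)$. Thus $T_n\to1$. $\square$

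**(x)** Since (a) trivially implies (b), it remains to deduce (c) from (b). We first show that finite Euclidean configurations let us prescribe $f$ and $h$ separately.

LEMMA 10. *Assume* (b) *of Theorem 2. Let $F$ be a finite set, let $f:F\to\mathbb R$, and let $h$ be a symmetric $F\times F$ matrix with zero row sums. Then $Q_G(f,h)$, formed with IID uniform elements of $F$ in place of the $Y_i$, converges in law.*

PROOF. The formula
$$\sigma(z,z'):=f(z)+f(z')-2h(z,z')$$
defines a linear bijection from the pairs $(f,h)$ to the symmetric matrices $\sigma$. Suppose first that $\sigma$ is close to the matrix with $1$ on the diagonal and $\sqrt2$ elsewhere. Then the numbers
$$\sigma(z,z')^2-\tfrac12\sigma(z,z)^2-\tfrac12\sigma(z',z')^2$$
vanish for $z=z'$ and are close to $1$ otherwise. They are therefore the squared distances between the vertices $v_z$ of a Euclidean simplex.

Let $e_{z,l}$, for $z\in F$ and $l\le N$, be orthonormal, and let $\nu$ be uniform on the points
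$$y_{z,l}:=\big(v_z,\ \sigma(z,z)\,e_{z,l}/\sqrt2\big).$$
For $y=y_{z,l}$ and $y'=y_{z',l'}$, we have $d(y,y')=\sigma(z,z')\mathbf 1_{\{y\ne y'\}}$. Write $\bar f$ for the mean of $f$, which is half the mean of $\sigma$ and so is positive. As $N\to\infty$,
$$D(\nu)=2\bar f+O(1/N),\qquad d_\nu(y,y')=-2h(z,z')-\sigma(z,z)\mathbf 1_{\{y=y'\}}+O(1/N),$$
uniformly in $y,y'$. Hence $\bar fk_\nu(y,y)=f(z)+O(1/N)$ and $\|\bar fk_\nu-h\|_2=O(N^{-1/2})$.

By (15), $Q_G(f,h)$ is within $O(N^{-1/2})$ in $L^1$ of $\bar f\sum_{i,j}G_{ij}k_\nu(Y_i,Y_j)$, uniformly in $n$. The latter converges in law for each $N$, by (b) and (16). Thus the laws of $Q_G(f,h)$ form a Cauchy sequence in the Prokhorov metric. This proves the lemma for $(f,h)$ in a nonempty open set.

To pass to all $(f,h)$, we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It implies that for IID bounded centered variables $\zeta_i$, the sums $\sum_{i\ne j}A_{ij}\zeta_i\zeta_j$ have exponential tails, uniformly over all $n$ and all $A$ with $|A|_2\le1$. By diagonalizing $h$, we write the off-diagonal part of $Q_G(f,h)$ as a fixed finite linear combination of such sums. The diagonal part is bounded. Hence for every $(f,h)$, the variables $Q_G(f,h)$ have exponential tails uniformly in $n$.

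All their moments therefore converge when $(f,h)$ lies in the open set above. The $r$th moment is a polynomial in $(f,h)$ of degree at most $r$, so it converges for all $(f,h)$. The method of moments completes the proof. $\square$

PROOF THAT (b) IMPLIES (c) IN THEOREM 2. Take $F:=\{\pm1\}$, $f(z):=z$, and $h:=0$ in Lemma 10. The resulting variables are bounded, so their second moments converge:
$$\mathbf E\sum_ip_i^2\to1-\alpha\quad\text{for some }\alpha\in[0,1].$$
We recall the argument of Breiman (1965) that this gives regular variation. With $\varphi(s):=\mathbf E\exp(-s\xi)$,
$$\mathbf E\sum_ip_i^2=n\int_0^\infty s\varphi''(s)\varphi(s)^{n-1}\,ds.$$
The integral is a Laplace transform in the variable $-\log\varphi(s)$, which is asymptotic to $1-\varphi(s)$ as $s\downarrow0$. Karamata's Tauberian theorem thus yields
$$1-\varphi(s)+s\varphi'(s)=\int_0^sr\varphi''(r)\,dr=\big(1-\alpha+o(1)\big)\big(1-\varphi(s)\big).$$
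Hence $-s\varphi'(s)/(1-\varphi(s))\to\alpha$, and $1-\varphi$ is regularly varying at $0$ of index $\alpha$. Since $(1-\varphi(s))/s$ is the Laplace transform of $dL_\mu$, the same theorem shows that $L_\mu$ is regularly varying of index $1-\alpha$. If $\alpha\in\{0,1\}$, we are done.

Let $0<\alpha<1$. By Lemma 9, we must show that all subsequential limits $g$ of $g^n$ have the same law. Put $\gamma:=g/\operatorname{tr}g$. Let $(\kappa_i,\varepsilon_i)$ be IID uniform on $F:=\{1,\dots,N\}\times\{\pm1\}$, independent of $\gamma$. Define an $N\times N$ matrix by
$$B_{aa}:=\sum_{i;\ \kappa_i=a}\gamma_{ii},\qquad B_{ab}:=\sum_{i,j;\ \kappa_i=a,\ \kappa_j=b}\gamma_{ij}\varepsilon_i\varepsilon_j\quad(a\ne b).$$
Every linear combination of the entries of $B$ has the form $Q_\gamma(f,h)$; the signs ensure that $h$ has zero row sums. By Lemma 10, (17), and the Cramér–Wold theorem, the law of $B$ does not depend on the subsequence.

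Arrange the rows and columns of $B$ so that its diagonal decreases, and take absolute values of the entries. We claim that the result tends entrywise to $\gamma$ in probability as $N\to\infty$.

To see this, condition on $\gamma$, whose diagonal is strictly decreasing and sums to $1$. Fix $m$. Choose $m'>m$ so large that $\tau:=\sum_{i>m'}\gamma_{ii}$ is smaller than $\gamma_{ii}-\gamma_{i+1,i+1}$ for all $i\le m$. With probability tending to $1$, the labels $\kappa_1,\dots,\kappa_{m'}$ are distinct. In that case,
$$0\le B_{\kappa_i\kappa_i}-\gamma_{ii}\le\tau\qquad(i\le m'),$$
and the other diagonal entries are at most $\tau$. The first $m$ labels in the arrangement are then $\kappa_1,\dots,\kappa_m$. Given such labels, for distinct $i,j\le m$, the difference $B_{\kappa_i\kappa_j}-\gamma_{ij}\varepsilon_i\varepsilon_j$ has second moment at most
$$\sum_{k\vee l>m'}\gamma_{kk}\gamma_{ll}\le2\tau.$$
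Since $\gamma_{ij}\ge0$ and $\tau$ can be made arbitrarily small, the claim follows.

Thus the law of $\gamma$ does not depend on the subsequence. Its diagonal is the Poisson–Dirichlet sequence with parameters $(\alpha,0)$, from which the scale can be recovered as in Pitman and Yor (1997): since $\Gamma_i/i\to1$,
$$g=\gamma\big/\lim_{i\to\infty}i^{1/\alpha}\gamma_{ii}\quad\text{a.s.}$$
Therefore the law of $g$ is unique as well. $\square$

**(xi)** We close with two remarks on Theorem 2.

At nominal level $5\%$, the test of Székely, Rizzo and Bakirov (2007) rejects independence when $T_n$ exceeds the $0.95$ quantile of $\chi_1^2$, about $3.84$. This calibration can fail if one first moment is infinite. Let $\xi$ have a slowly varying tail and let $Y$ be Bernoulli with mean $1/5$. Then $k_\nu(1,1)=4$ and $k_\nu(0,0)=1/4$, so the probability of rejection tends to $20\%$.

Unlike Theorem 1, Theorem 2 does not give a criterion for an individual pair $(\mu,\nu)$. Convergence against one $\nu$ need not imply regularity. Let $\xi$ be any positive integer-valued variable of infinite mean. Form a star with center $o$ that has $r^2$ edges of length $r$ for each $r\ge1$. Given $\xi=r$, let $X$ be a uniform leaf at distance $r$. Then
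$$\mathbf E\sum_{i\ne j}(S_nG_{ij})^2\le n^2\sum_r\mathbf P[\xi=r]^2\le n^2.$$
Since $S_n/n\to\infty$, (15) and (16) give
$$T_n=\sum_ip_i\,k_\nu(Y_i,Y_i)+o_{\mathbf P}(1).$$
For $\nu$ uniform on two points, $k_\nu(y,y)=1$, so $T_n\to1$ however irregular the tail of $\xi$ may be. For general $\nu$, the sum is a ratio of the kind considered in Breiman's conjecture, on which see Mason and Zinn (2005), Kevei and Mason (2016), and the preprint of Lenzi (2026).
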